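# Nonconvergence and universality of the sequential quadratic Hamiltonian method for unregularized optimal control of Lindblad equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential quadratic Hamiltonian (SQH) method for Lindblad control problems is known to decrease the objective with steps that tend to zero. Since the dynamics is bilinear and finite-dimensional, analyticity suggests that the iterates converge. This is shown to be false for the continuous-time iteration when the control cost is nonnegative and vanishes near zero, a case that includes projected gradient ascent under amplitude bounds. A system with one coherent control and one Hermitian jump operator is constructed for which, from every initial control that is small in $H^1$, the objective tends to its global minimum while the controls circulate forever along a closed curve. They do not converge weakly, and the final states do not converge. With finitely many controls and the same restrictions, the iteration is universal. For each $d$ there is a fixed system in which the choice of the target observable produces any nonempty compact connected subset of $[-1,1]^d$, up to translation, as the cluster set of $d$ fixed expectation values. Arbitrarily slow convergence occurs in the same system.

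## 1. Introduction

Open quantum systems in the Markovian regime are described by the Lindblad equation (Gorini et al., 1976; Lindblad, 1976). Control pulses for such systems are usually computed by alternating a forward solve, an adjoint solve and an update of the pulse. The GRAPE algorithm (Khaneja et al., 2005) uses a gradient step as the update. The sequential quadratic Hamiltonian (SQH) method (Breitenbach and Borzì, 2020; Borzì, 2023) minimizes a stabilized Pontryagin Hamiltonian, which also accommodates constraints and nonsmooth costs.

Chen and Borzì (2026) formulated the SQH method for Lindblad dynamics in continuous time and combined it with full- and low-rank exponential propagators. Their running costs include $\frac\alpha2v^2+\beta\varphi(v)$ with $\alpha,\beta\ge0$. They proved that the objective decreases and that the distance between successive controls tends to zero. This leaves open whether the controls converge, and hence whether the iteration that their propagators approximate determines a pulse at all.

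The available theory suggests a positive answer. For analytic objectives in finite dimensions, and thus on a fixed time grid, bounded descent sequences converge under standard step conditions (Absil et al., 2005; Attouch et al., 2013). In continuous time, Baudouin and Salomon (2008) used a Łojasiewicz–Simon inequality to study the convergence of monotonic quantum control schemes. Scagliotti (2023) proved convergence of the gradient flow from $H^1$ initial controls for analytic driftless systems. Both works require a quadratic control penalty. For nonconvex costs, Natemeyer and Wachsmuth (2021) derived stationarity properties of weak cluster points.

On the negative side, the Łojasiewicz inequality can fail for analytic functionals on a Hilbert space (Haraux and Jendoubi, 2011), but this alone does not prevent convergence. The classical nonconvergent examples (Curry, 1944; Poláčik and Rybakowski, 1996; Absil et al., 2005) use nonanalytic functions. Work on traps in quantum control (Pechen and Tannor, 2011) concerns suboptimal critical points. We know of no earlier bounded descent sequence for a finite-dimensional bilinear control problem that fails to converge weakly.

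In this work, the question is answered for nonnegative costs that vanish near zero and for initial controls in an $H^1$ neighbourhood of the zero pulse.

- With one control, the iterates can accumulate on an entire circle of global minimizers, although the objective error is $O(k^{-9/10})$ (Theorem 5.2).
- With $D+1$ controls, they can follow any bounded trajectory of a polynomial vector field on $\mathbb R^D$ (Theorem 6.2).
- One fixed system with finitely many controls makes them follow any prescribed continuous curve in $[-1,1]^d$ (Theorem 6.3).

Vanishing steps force the cluster set of the expectation values to be a continuum, that is, a nonempty compact connected set. Corollary 6.4 shows that, in this class of problems, there is no further restriction on its shape. The systems are specially constructed, and no claim is made about generic systems or about nonconvergence for $\alpha>0$.

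The mechanism is a valley that spirals towards a limit set, as in the classical examples. The new point is that such a valley can be built from polynomial data. The objective penalizes the residual of a polynomial differential equation with a singular point at $t=-\lambda$, where $\lambda$ is itself a functional of the control. A weak term drives $\lambda$ to zero, so that the iteration has to solve the equation over the growing logarithmic time $\log(1+1/\lambda)$. The Hessian of the objective is compact, so the valley has no spectral gap. The iterates are confined to it by an $H^1$ estimate.

Section 2 introduces the control problem and the iteration. Section 3 realizes polynomial functionals as Lindblad expectation values, and Section 4 analyzes descent along a valley. Sections 5 and 6 prove nonconvergence and universality, and Section 7 concludes.

## 2. Controlled Lindblad dynamics and the SQH method

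We consider $n$ coherent controls and one dissipation channel on the time interval $[0,1]$:
$$
\dot\rho=-\mathrm i\Big[H_0+\sum_{j=1}^nu_jH_j,\rho\Big]+L\rho L^\dagger-\tfrac12\{L^\dagger L,\rho\},\qquad\rho(0)=\rho_0 .
\tag{2.1}
$$
Here $H_0,\dots,H_n$ are Hermitian $m\times m$ matrices. We call (2.1) a *dephasing system* if $L$ is Hermitian, $H_1,\dots,H_n$ are diagonal and $\rho_0$ is a pure state. For a Hermitian matrix $Q$, the objective
$$
J(u)=-\operatorname{Tr}(Q\rho_u(1))+\int_0^1\ell(u(t))\,dt
$$
is minimized over controls with values in $U$. Numbers $b\in(0,1]$ and $\eta>0$ are fixed throughout, and the following is assumed.

**(A)** The set $U\subset\mathbb R^n$ is closed and contains the ball $\{|v|\le b\}$. The cost $\ell:U\to[0,\infty)$ is lower semicontinuous and vanishes on this ball.

This covers $\ell=0$ with or without amplitude bounds, and the discontinuous cost in Example 2 of Chen and Borzì (2026) with $\alpha=0$. All constructions below depend on $U$ and $\ell$ only through $b$.

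Let $q_u$ solve the adjoint Lindblad equation with $q_u(1)=-Q$. The switching function $\zeta_u$, with components $\operatorname{Tr}(-\mathrm i\,q_u[H_j,\rho_u])$, is the $L^2$ gradient of $u\mapsto-\operatorname{Tr}(Q\rho_u(1))$. An *SQH sequence* is a sequence of admissible controls such that, for some bounded sequence $\varepsilon_k>0$,
$$
u^{k+1}(t)\in\operatorname*{arg\,min}_{v\in U}\Big\{\ell(v)+v\cdot\zeta_{u^k}(t)+\frac{\varepsilon_k}2|v-u^k(t)|^2\Big\}\quad\text{a.e.},
\tag{2.2}
$$
$$
J(u^{k+1})\le J(u^k)-\eta\|u^{k+1}-u^k\|_{L^2}^2 .
\tag{2.3}
$$
The adaptive algorithm of Chen and Borzì (2026, Section 4), run without termination, generates such a sequence for every choice of its other parameters. If $\ell=0$ and $U$ is convex, (2.2) is a projected gradient step. We write $\rho^k=\rho_{u^k}(1)$.

**Remark 2.1.** By (2.3), $u^{k+1}-u^k\to0$ in $L^2$, and hence $\rho^{k+1}-\rho^k\to0$. For any observables $O_1,\dots,O_d$, the vectors $(\operatorname{Tr}O_i\rho^k)_i$ are therefore bounded and have vanishing increments. Their cluster set is a continuum.

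We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1;\mathbb R^n)$, and set $(Iu)(t)=\int_0^tu$. The $C^2$ norm is the largest of the supremum norms of a function and its first two derivatives. Two further Hilbert norms are used:
$$
\|\phi\|_-^2=\|\phi\|^2+|\phi(1)|^2,\qquad\|e\|_+^2=\|e'\|^2+|e(1)|^2 .
$$
Their inner products are $(\cdot,\cdot)_-$ and $(\cdot,\cdot)_+$. The second norm is equivalent to the $H^1$ norm. Integration by parts and the Cauchy–Schwarz inequality give
$$
\|e\|^2\le\|Ie\|_-\|e\|_+,\qquad\|e\|_\infty\le\sqrt2\|e\|_+,\qquad\|e\|_\infty^2\le4\|e\|\,\|e\|_+ .
\tag{2.4}
$$
The functions $\sin$, $\cos$ and $\arcsin$ act on vectors componentwise, as does multiplication by their values.

## 3. Lindblad realization of polynomial functionals

We first identify a class of functionals that can serve as terminal costs. The bilinear realization of iterated integrals is classical (see Brockett, 1976). Here the realization must also have the form (2.1).

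Let $\theta=Iu$. For $j\ge0$ and $\nu_0,\dots,\nu_j\in\mathbb Z^n$, define
$$
X_{\nu_0,\dots,\nu_j}(t)=e^{\mathrm i\nu_0\cdot\theta(t)}\int_{t>t_1>\dots>t_j>0}e^{\mathrm i\nu_1\cdot\theta(t_1)}\cdots e^{\mathrm i\nu_j\cdot\theta(t_j)}\,dt_1\cdots dt_j ,
$$
where the integral is $1$ if $j=0$. Let $\mathcal A$ be the complex span of these functions of $(u,t)$. It contains $1$, $t$ and the components of $\sin\theta(t)$. It is closed under $I$, because $IX_{\nu_0,\dots,\nu_j}=X_{0,\nu_0,\dots,\nu_j}$. It is closed under products, as one sees by ordering all integration variables.

**Lemma 3.1.** *For finitely many real-valued $X^{(i)}\in\mathcal A$, there are a dephasing system and Hermitian matrices $O_i$ such that $\operatorname{Tr}(O_i\rho_u(1))=X^{(i)}(1)$ for all $u\in L^2$.*

*Proof.* The generators satisfy
$$
\dot X_{\nu_0,\dots,\nu_j}=\mathrm i(\nu_0\cdot u)X_{\nu_0,\dots,\nu_j}+X_{\nu_0+\nu_1,\nu_2,\dots,\nu_j},
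$$
without the last term if $j=0$. The last term has a shorter index. Hence the constant $1$ and the generators occurring in the $X^{(i)}$ belong to a finite family $x\in\mathbb C^p$ with
$$
\dot x=\Big(A+\mathrm i\sum_ju_jD_j\Big)x .
$$
Here $A$ is constant, the $D_j$ are real and diagonal, and $x(0)\neq0$ does not depend on $u$.

Put $\omega=\|A\|$. On $\mathbb Ce_0\oplus\mathbb C^p$, define operators that vanish on $e_0$ and act on $\mathbb C^p$ as
$$
H_0=\tfrac{\mathrm i}2(A-A^\dagger),\qquad H_j=-D_j,\qquad L=(2\omega-A-A^\dagger)^{1/2}.
$$
Let $\rho_0$ be the projector onto $(e_0+x(0)/|x(0)|)/\sqrt2$. Apply (2.1) to $e_0$. The $\mathbb C^p$ component $c$ of $\rho e_0$ satisfies
$$
\dot c=\Big(-\mathrm iH_0-\mathrm i\sum_ju_jH_j-\tfrac12L^2\Big)c=\Big(A-\omega+\mathrm i\sum_ju_jD_j\Big)c .
$$
Thus $c(t)=e^{-\omega t}x(t)/(2|x(0)|)$. Write $X^{(i)}=\operatorname{Re}(\beta_i^\dagger x)$ with $\beta_i\in\mathbb C^p$, and take $O_i=e^\omega|x(0)|(\beta_ie_0^\dagger+e_0\beta_i^\dagger)$. ∎

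## 4. Descent along a valley

### 4.1. Valleys and their objective functionals

For $w\in C([0,1];\mathbb R^n)$, let $\lambda(w)=\int_0^1w_1\,dt$. A *valley* consists of a residual map $R$ and a curve $(w_\mu)_{0<\mu\le\mu_1}$, with $\mu_1\le1$, having the following properties for some $c_0,C_0\ge1$.

**(V1)** The residual has the form
$$
R(w)(t)=a(t,\lambda(w))\,w(t)+S(w)(t).
$$
Here $a$ is a real polynomial, and $S(w)(t)\in\mathbb R^n$ is a polynomial in $t$ and in finitely many of the vectors $(I^iw)(t)$ and $(I^iw)(1)$ with $i\ge1$.

**(V2)** The map $\mu\mapsto w_\mu\in C^2$ is continuously differentiable, and
$$
w_\mu(0)=0,\quad\lambda(w_\mu)=\mu,\quad R(w_\mu)=0,\quad\|w_\mu\|_{C^2}\le\frac b{20},\quad\|\partial_\mu w_\mu\|_{C^2}\le\frac{C_0}\mu .
$$

**(V3)** One has $a(t,\mu)\ge\mu^{c_0}/C_0$ on $[0,1]\times(0,\mu_1]$. If $\lambda=\lambda(w)\in(0,\mu_1]$ and $\|R(w)\|\le\lambda^{c_0}/C_0$, then
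$$
\|w-w_\lambda\|\le C_0\lambda^{-c_0}\|R(w)\| .
$$

The *data* of a valley are $n,b,\mu_1,c_0,C_0$, together with bounds for the indices $i$, the degrees and the coefficients in (V1).

Let $\chi$ be an $\mathbb R^n$-valued polynomial with $\chi(0)=0$ and $\|\chi\|_{C^2}\le b/20$. It will be used to place the zero control in the valley. With a control $u$ we associate
$$
\theta=Iu,\qquad w=\sin\theta+\chi,
$$
and we regard $R$ and $\lambda$ as functions of $u$. The controls $u_\mu=(\arcsin(w_\mu-\chi))'$ correspond to $w_\mu$. For an integer $M$ to be chosen, define
$$
F(u)=\tfrac12\|R(u)\|_-^2+\lambda(u)^{2M},\qquad\kappa=\frac1{2M}.
\tag{4.1}
$$
By (V1), $F(u)=X(1)$ for a real-valued $X\in\mathcal A$.

Constants $C$ in this section depend only on the data and on $M$. In particular, they do not depend on $\chi$. From (V2),
$$
\|u_\mu\|_\infty\le b/4,\qquad\|u_\mu\|_+\le C,\qquad\|\partial_\mu u_\mu\|_+\le C/\mu .
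\tag{4.2}
$$
The functions $w$ are bounded uniformly in $u$. For two such functions $w,\tilde w$ and any continuous $\phi$, differentiating the polynomials in (V1) gives
$$
\|S(w)-S(\tilde w)\|_+\le C\|w-\tilde w\|,\qquad\|D_wR[\phi]-a\phi\|_-\le C\|I\phi\|_- .
\tag{4.3}
$$
For the derivatives with respect to $u$, the chain rule gives
$$
\|D^2R[h,\tilde h]\|_-\le C\|Ih\|_-\|\tilde h\|,\qquad|D\lambda[h]|\le\|h\|,\qquad|D^2\lambda[h,\tilde h]|\le\|Ih\|\,\|I\tilde h\| .
\tag{4.4}
$$
Since $R$, $DR$ and $\lambda$ are also bounded, $\nabla F$ is globally Lipschitz on $L^2$. We fix a Lipschitz constant $\Lambda\ge1$ that depends only on the data and on $M$.

### 4.2. Estimates near the valley

The iterates will be confined to the set
$$
\mathcal V=\Big\{u\in H^1:\ \|u\|_\infty\le b,\ \ 0<F\le F_0,\ \ \lambda\ge\tfrac12F^\kappa,\ \ \|u-u_\lambda\|_+\le F^{-1/10}\Big\},
$$
where $F=F(u)$ and $\lambda=\lambda(u)$. Note that $\lambda\le F^\kappa$ by (4.1).

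For $u\in\mathcal V$, the notation $A\lesssim B$ means $A\le C\lambda^{-c}B$, with an exponent $c$ that depends only on $c_0$. Finitely many such factors occur below. We first fix $M>c_0+3$ so large that $200c\kappa\le1$ for all their exponents. We then take $F_0$ sufficiently small, depending only on the data and on $M$. In particular, $F_0^\kappa\le\mu_1/2$, and every factor $C\lambda^{-c}$ is at most $F^{-1/100}$.

We abbreviate
$$
e=u-u_\lambda,\qquad\gamma=\|\nabla F(u)\|,\qquad V=2M\lambda^{2M-1}\le CF^{1/2}.
$$
The next proof uses an estimate of the tangential cone type, familiar from Landweber iteration (Hanke et al., 1995).

**Lemma 4.1.** *For $u\in\mathcal V$,*
$$
\|Ie\|_-\lesssim\|R\|_-,\qquad\|e\|\le F^{1/6},\qquad\|e\|_\infty\le F^{1/40},
\tag{4.5}
$$
$$
\|R\|_-^2\le2\gamma\|e\|,\qquad V\lesssim\gamma,\qquad F\lesssim\gamma .
\tag{4.6}
$$

*Proof.* Since $\|R\|\le\sqrt2(2\lambda)^M$ and $M>c_0$, property (V3) applies and gives $\|w-w_\lambda\|\lesssim\|R\|$. Both $w$ and $w_\lambda$ have the same value of $\lambda$, so
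$$
R=a\,(w-w_\lambda)+S(w)-S(w_\lambda).
\tag{4.7}
$$
Evaluating at $t=1$ and using (4.3) gives $\|w-w_\lambda\|_-\lesssim\|R\|_-$. All components of $Iu$ and $Iu_\lambda$ lie in $[-1,1]$, where the cosine exceeds $1/2$. This proves the first estimate in (4.5).

By (2.4), $\|e\|^2\lesssim F^{1/2-1/10}$, which gives the second estimate. Then $\|e\|_\infty^2\le4F^{1/6-1/10}$ gives the third.

Next, expand $R(u-e)=0$ and $\lambda(u-e)=\lambda(u)$ about $u$. By (4.4) and (4.5),
$$
\|DR(u)[e]-R\|_-\lesssim\|R\|_-\|e\|,\qquad|D\lambda(u)[e]|\lesssim\|R\|_-^2 .
$$
Since $\|e\|\le F^{1/6}$ and $V\le CF^{1/2}$, it follows that
$$
\langle\nabla F,e\rangle=(R,DR[e])_-+V\,D\lambda[e]\ge\tfrac12\|R\|_-^2 .
$$
This proves the first estimate in (4.6).

Finally, let $h=\partial_\mu u_\mu|_{\mu=\lambda}$. Then $\|h\|\lesssim1$, $DR(u_\lambda)[h]=0$ and $D\lambda(u_\lambda)[h]=1$. By (4.4) and (4.5), $\|DR(u)[h]\|_-\lesssim\|R\|_-$ and $D\lambda(u)[h]\ge1/2$. Testing $\nabla F$ with $h$ yields $V\lesssim\gamma+\|R\|_-^2\lesssim\gamma$. The last estimate follows from $F\le\|R\|_-^2+V$. ∎

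The following lemma is the main estimate. It bounds the growth of the $H^1$ error by the $L^2$ length of the step.

**Lemma 4.2.** *For $u\in\mathcal V$, one has $\nabla F\in H^1$ and $\|\nabla F\|_\infty\le CF^{1/2}$. For $0<\tau\le2$,*
$$
\|e-\tau\nabla F\|_+-\|e\|_+\lesssim\tau\gamma .
$$

*Proof.* By (4.3), the linear functional
$$
\phi\mapsto(R,D_wR[\phi]-a\phi)_-+V\int_0^1\phi_1\,dt
$$
is bounded by $C(\|R\|_-+V)\|I\phi\|_-$. The Riesz theorem in $L^2\times\mathbb R^n$ and an integration by parts represent it as $\langle y,\phi\rangle$, with $\|y\|_+\le C(\|R\|_-+V)$.

A variation $h$ of $u$ produces the variation $\phi=\cos\theta\,Ih$ of $w$. With $g_1=a\cos\theta\,R$ and $g_2=\cos\theta\,y$, we obtain
$$
\nabla F(t)=g_1(1)+\int_t^1(g_1+g_2),\qquad\|\nabla F\|_++\|g_2\|_+\le C(\|R\|_-+V).
\tag{4.8}
$$
This proves the first two assertions. When $(e,\nabla F)_+$ is integrated by parts, the terms containing $g_1(1)$ cancel:
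$$
(e,\nabla F)_+=\langle e,g_1'+g_2'\rangle+e(0)\cdot\big(g_1(0)+g_2(0)\big)-e(1)\cdot g_2(1).
$$

We have $(w-w_\lambda)(0)=0$ and
$$
(w-w_\lambda)'=\cos\theta\,e+(\cos\theta-\cos Iu_\lambda)\,u_\lambda .
$$
Since $|u|\le1$, formulas (4.7) and (4.3) imply
$$
\|g_1'-a^2\cos^2\theta\,e\|+|g_1(0)|\le C(\|Ie\|+\|R\|).
$$
Consequently,
$$
(e,\nabla F)_+\ge\tfrac14\big(\min_ta\big)^2\|e\|^2-C\|e\|_\infty\big(\|Ie\|+\|R\|_-+V\big).
$$
By (2.4) and Lemma 4.1,
$$
\|e\|_\infty(\|Ie\|+\|R\|_-)\lesssim\|e\|\,(\gamma\|e\|_+)^{1/2},\qquad\|e\|_\infty V\lesssim\gamma\|e\|_+ .
$$
Young's inequality and the lower bound for $a$ now give $-(e,\nabla F)_+\lesssim\gamma\|e\|_+$. Moreover, (4.8) and (4.6) give $\|\nabla F\|_+^2\lesssim\gamma\|e\|_++\gamma^2$. Since $\tau\le2$,
$$
\|e-\tau\nabla F\|_+^2-\|e\|_+^2\lesssim\tau\gamma\|e\|_++\tau^2\gamma^2 .
$$
Completing the square finishes the proof. ∎

### 4.3. Behaviour of the SQH iteration

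Suppose now that the system and the target satisfy
$$
-\operatorname{Tr}(Q\rho_u(1))=\frac\eta\Lambda F(u)\qquad\text{for all }u .
\tag{4.9}
$$
This can be arranged by Lemma 3.1. It implies $J\ge0$.

**Lemma 4.3 (Invariance).** *Let $u\in\mathcal V$, and let $u^+$ be obtained by a step satisfying (2.2) and (2.3) with parameter $\varepsilon>0$. Put $\tau=\eta/(\Lambda\varepsilon)$. Then*
$$
u^+=u-\tau\nabla F(u)\in\mathcal V,\qquad F(u)-F(u^+)\ge\tfrac12\tau\gamma^2,\qquad\|u^+-u\|\le F(u)^{1/2}.
$$

*Proof.* Write $h=u^+-u$, $F^+=F(u^+)$, $\lambda^+=\lambda(u^+)$ and $\Delta=F-F^+$. Since $\ell(u)=0$ and $\ell(u^+)\ge0$, condition (2.3) gives
$$
\Delta\ge\Lambda\|h\|^2 .
\tag{4.10}
$$
In particular, $\|h\|\le F^{1/2}$.

*The step is a gradient step.* By (4.2) and (4.5), $|u|\le b/2$. Put $\tilde u=u-\tau\nabla F$. The value $u^+(t)$ minimizes $\ell(v)+\frac\varepsilon2|v-\tilde u(t)|^2$ over $U$.

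Where $|\tilde u|\le b$, assumption (A) gives $u^+=\tilde u$. Elsewhere, comparison with the nearest point of the ball gives $|u^+-\tilde u|\le|\tilde u|-b$. Thus $|u^+|\ge b$ and $|h|\ge b/2$ there. Since $\|\nabla F\|_\infty\le b/8$ for small $F_0$, in both cases
$$
-\nabla F\cdot h\le\max\{1/\tau,\,1/4\}\,|h|^2 .
$$
Also $h\ne0$, because $\gamma>0$ by (4.6). On the other hand, (4.10) and the Lipschitz continuity of $\nabla F$ give $-\langle\nabla F,h\rangle\ge\frac\Lambda2\|h\|^2$. Hence $\tau\le2/\Lambda\le2$. It follows that $|\tilde u|\le b$ everywhere, and so $u^+=\tilde u\in H^1$.

Using the descent lemma if $\tau\le1/\Lambda$, and (4.10) otherwise, we obtain
$$
\Delta\ge\tfrac12\tau\gamma^2=\tfrac12\gamma\|h\| .
\tag{4.11}
$$

*The lower bound for $\lambda$ persists.* We have $|\lambda^+-\lambda|\le\|h\|\le F^{1/2}\le F^\kappa/8$. Thus $\frac34\lambda\le\lambda^+\le\mu_1$ and $0<F^+\le F$.

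If $\|R\|_-^2\le F/2$, then $\lambda\ge\frac34F^\kappa$, and therefore $\lambda^+\ge\frac12(F^+)^\kappa$. Otherwise, (4.5) and (4.6) give $\gamma\ge F^{5/6}/4$. Since $\kappa<1/6$ and $F_0$ is small, (4.11) and concavity yield
$$
\lambda-\lambda^+\le8F^{-5/6}\Delta\le\tfrac\kappa2F^{\kappa-1}\Delta\le\tfrac12\big(F^\kappa-(F^+)^\kappa\big).
$$
Again $\lambda^+\ge\frac12(F^+)^\kappa$.

*The $H^1$ bound persists.* Lemma 4.2, (4.2), (4.11) and (4.6) give
$$
\|u^+-u_{\lambda^+}\|_+-\|e\|_+\lesssim\|h\|\lesssim\Delta/F .
$$
By convexity of $F\mapsto F^{-1/10}$,
$$
\|u^+-u_{\lambda^+}\|_+\le F^{-1/10}+\tfrac1{10}F^{-11/10}\Delta\le(F^+)^{-1/10}.
$$
Hence $u^+\in\mathcal V$. ∎

**Theorem 4.4.** *For every valley there are $M$, $\Lambda$, $r>0$ and a polynomial $\chi$ with the following property. If (A) and (4.9) hold, every SQH sequence with $\|u^0\|_+\le r$ satisfies $|u^k|\le b$, $\lambda_k:=\lambda(u^k)>0$, and*
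$$
J(u^k)=O(k^{-9/10}),\qquad\lambda_k\to0,\qquad\lambda_{k+1}/\lambda_k\to1,
$$
$$
\|u^k-u_{\lambda_k}\|\le2\lambda_k,\qquad\|u^k-u_{\lambda_k}\|_\infty\to0 .
$$
*In particular, $\inf J=0$. The numbers $M,\Lambda,r$ and a bound for the degree of $\chi$ depend only on the data.*

*Proof.* Choose $\mu_0>0$ with $2\mu_0^{2M}\le F_0$. As functions of $w$, both $F$ and $\lambda$ are Lipschitz in the supremum norm on bounded sets. Hence there is $r_0>0$, depending only on the data, such that $\|w-w_{\mu_0}\|_\infty\le r_0$ implies
$$
\lambda\ge\tfrac34\mu_0,\qquad0<F\le2\mu_0^{2M}.
$$
These bounds give $\lambda\ge\frac12F^\kappa$.

Let $\chi$ be the Bernstein polynomial of $w_{\mu_0}$ of degree $\lceil1/r_0\rceil$. Bernstein polynomials preserve the value at $0$ and do not increase the supremum norm of any derivative. Their error in degree $N$ is at most $\|w_{\mu_0}''\|_\infty/(8N)$. Thus $\chi$ is admissible and $\|\chi-w_{\mu_0}\|_\infty\le r_0/2$.

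Set $r=\min\{r_0,b\}/4$. If $\|u^0\|_+\le r$, then $\|\sin Iu^0+\chi-w_{\mu_0}\|_\infty\le r_0$. By (4.2), also $\|u^0-u_{\lambda_0}\|_+\le C\le F_0^{-1/10}$. Hence $u^0\in\mathcal V$, and all iterates lie in $\mathcal V$ by Lemma 4.3.

The step lengths $\tau$ are bounded below because $(\varepsilon_k)$ is bounded. By (4.6) and (4.11),
$$
F(u^k)-F(u^{k+1})\ge c'F(u^k)^{2.02}
$$
for some $c'>0$. Thus $F(u^k)^{-1.02}$ increases by at least $c'$ in each step, which gives the rate. The remaining claims follow from (4.5), from $\frac12F(u^k)^\kappa\le\lambda_k\le F(u^k)^\kappa$, and from $|\lambda_{k+1}-\lambda_k|\le F(u^k)^{1/2}$. ∎

## 5. Nonconvergence with one control

Let $n=1$. The valley is built from an Euler equation with exponents $4\pm\mathrm i$. Define
$$
\mathcal E_\mu v=(t+\mu)^2v''-7(t+\mu)v'+17v,\qquad v_\mu(t)=\operatorname{Re}\big(\mu^{-\mathrm i}(t+\mu)^{4+\mathrm i}\big).
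$$
Then $\mathcal E_\mu v_\mu=0$. The quadratic Taylor polynomial of $v_\mu$ at $t=0$ is
$$
T_\mu(t)=\mu^4+4\mu^3t+\tfrac{11}2\mu^2t^2 .
$$
Thus the equation and its initial values are polynomial in $\mu$, whereas the solution oscillates as $\mu\to0$.

Put $g_\mu=\mathcal E_\mu(t^3)$. This cubic has leading coefficient $2$, so $\|g_\mu\|$ is bounded above and away from zero for $0\le\mu\le1$. For $\delta>0$ and $\lambda=\lambda(w)$, define
$$
v=\delta T_\lambda+I^2w,\qquad R(w)=\|g_\lambda\|^2\,\mathcal E_\lambda v-\langle\mathcal E_\lambda v,g_\lambda\rangle\,g_\lambda ,
\tag{5.1}
$$
$$
w_\mu(t)=\delta\big(v_\mu''(t)-11\mu^2\big)+c_\mu t,
\tag{5.2}
$$
where $c_\mu$ is determined by $\int_0^1w_\mu=\mu$.

**Lemma 5.1.** *For sufficiently small $\delta$ and $\mu_1$, formulas (5.1) and (5.2) define a valley.*

*Proof.* Polynomial moments of $w$, $Iw$ and $I^2w$ are linear combinations of the numbers $(I^iw)(1)$. Hence (V1) holds with $a(t,\lambda)=\|g_\lambda\|^2(t+\lambda)^2$. This coefficient has the lower bound required in (V3).

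For $w=w_\mu$ one has $v=\delta v_\mu+c_\mu t^3/6$, and so $R(w_\mu)=0$. The $t$-derivatives of $v_\mu$ up to order four are bounded, and their $\mu$-derivatives are $O(1/\mu)$. Therefore $\|w_\mu\|_{C^2}\le C(\delta+\mu)$ with an absolute constant $C$, and (V2) follows.

It remains to prove the stability estimate in (V3). Let $\phi=w-w_\lambda$, so that $\int_0^1\phi=0$. By (5.1), there is a real $\beta$ such that $y=I^2\phi-\beta t^3$ satisfies
$$
\mathcal E_\lambda y=\|g_\lambda\|^{-2}R(w),\qquad y(0)=y'(0)=0 .
$$
In the variable $s=\log(1+t/\lambda)$, the operator is $\partial_s^2-8\partial_s+17$, and the interval has length at most $\log(2/\lambda)$. Variation of constants gives
$$
|y|+|(t+\lambda)y'|\le C\lambda^{-5}\|R\| .
$$
The equation then gives $\|y''\|\le C\lambda^{-7}\|R\|$. Finally, $\phi=y''+6\beta t$ has mean zero, so $3|\beta|\le\|y''\|$. Thus $\|\phi\|\le C\lambda^{-7}\|R\|$. ∎

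**Theorem 5.2 (Nonconvergence).** *There are a dephasing system with one control, an observable $Q$ and a number $r>0$ such that, under (A), every SQH sequence with $\|u^0\|_+\le r$ has the following properties.*

1. *The controls satisfy $|u^k|\le b$, and $J(u^k)-\min J=O(k^{-9/10})$.*
2. *The sequence is relatively compact in $L^\infty$. Its cluster set is a simple closed curve of global minimizers.*
3. *The controls do not converge weakly in $L^2$, and the final states $\rho^k$ do not converge.*

*Proof.* Apply Theorem 4.4 to the valley of Lemma 5.1. By Lemma 3.1, choose a system that realizes both (4.9) and $\operatorname{Tr}(O\rho_u(1))=\sin\theta(1)$ for some observable $O$.

By (5.2), as $\mu\to0$,
$$
\big\|w_\mu-\delta\operatorname{Re}(\mu^{-\mathrm i}\psi)\big\|_{C^1}\to0,\qquad\psi(t)=(4+\mathrm i)\big((3+\mathrm i)t^{2+\mathrm i}-2t\big).
$$
Put $\varphi_k=\log(1/\lambda_k)$ and
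$$
\Gamma(\varphi)=\Big(\arcsin\big(\delta\operatorname{Re}(e^{\mathrm i\varphi}\psi)-\chi\big)\Big)' .
$$
Theorem 4.4 gives $\|u^k-\Gamma(\varphi_k)\|_\infty\to0$, $\varphi_k\to\infty$ and $\varphi_{k+1}-\varphi_k\to0$. Hence the sequence is relatively compact, and its cluster set is the whole image of $\Gamma$.

The real and imaginary parts of $\psi$ are linearly independent, so $\Gamma$ is injective on $\mathbb R/2\pi\mathbb Z$. By continuity, $F(\Gamma(\varphi))=0$ and $|\Gamma(\varphi)|\le b$. Thus every $\Gamma(\varphi)$ is a global minimizer.

A sequence with distinct strong cluster points has no weak limit. Finally,
$$
\operatorname{Tr}(O\rho^k)=\delta\operatorname{Re}\big(e^{\mathrm i\varphi_k}\psi(1)\big)-\chi(1)+o(1)
$$
has no limit, because $\psi(1)\neq0$. ∎

**Remark 5.3 (Small regularization).** For this system, take $U=[-1,1]$, $\ell(v)=\alpha v^2/2$, $u^0=0$ and $\varepsilon_k=3\eta$. Every step satisfies (2.3), since $u\mapsto\zeta_u$ has Lipschitz constant $\eta$. Each iterate depends continuously on $\alpha\ge0$. Any prescribed number of revolutions therefore persists for sufficiently small $\alpha>0$. In particular, the length $\sum_k\|u^{k+1}-u^k\|$ tends to infinity as $\alpha\to0$.

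## 6. Universality with several controls

### 6.1. Polynomial flows

Let $P$ be a polynomial vector field on $\mathbb R^D$ of degree at most $N$, where $N\ge1$, and let $B>0$. Consider a solution of
$$
\frac{dz}{ds}=P(z),\qquad|z(s)|\le B\quad\text{for all }s\ge0 .
\tag{6.1}
$$
Define
$$
v_\mu(t)=(t+\mu)^3z\big(\log(1+t/\mu)\big),\qquad T_\mu(t)=\mu^3z(0)+\mu^2t\,\big(3z(0)+P(z(0))\big).
$$
Then $T_\mu$ is the linear Taylor polynomial of $v_\mu$ at $t=0$.

Take $n=D+1$ and write $w=(w_1,\hat w)$. With $\lambda=\lambda(w)$, $\sigma=t+\lambda$ and $v=T_\lambda+\delta^{-1}I\hat w$, define $R=(R_1,\hat R)$ by
$$
R_1=\sigma^{3N-2}(w_1-2\lambda t),\qquad\hat R=\delta\sigma^{3N-3}(\sigma v'-3v)-\delta\sigma^{3N}P(\sigma^{-3}v).
\tag{6.2}
$$
The corresponding curve is
$$
w_\mu(t)=\Big(2\mu t,\ \delta\big(v_\mu'(t)-v_\mu'(0)\big)\Big).
\tag{6.3}
$$

**Lemma 6.1.** *For sufficiently small $\delta$ and $\mu_1$, formulas (6.2) and (6.3) define a valley. The number $\delta$ and the data can be chosen to depend only on $P$, $B$ and $b$.*

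*Proof.* The negative powers of $\sigma$ in (6.2) cancel, so (V1) holds with $a=\sigma^{3N-2}$.

Each derivative of $z$ is a polynomial in $z$, and is therefore bounded in terms of $P$ and $B$. For $j\le3$, the function $\partial_t^jv_\mu$ is $(t+\mu)^{3-j}$ times a fixed linear combination of $z$ and its derivatives. This gives the bounds in (V2) when $\delta$ and $\mu_1$ are small.

For any $w$ with $\lambda\in(0,\mu_1]$, put $s=\log(\sigma/\lambda)$ and $\tilde z(s)=\sigma^{-3}v(t)$. Then
$$
\frac{d\tilde z}{ds}=P(\tilde z)+\delta^{-1}\sigma^{-3N}\hat R,\qquad\tilde z(0)=z(0).
$$
For $w=w_\mu$ we have $\tilde z=z$, so $R(w_\mu)=0$.

Let $L_P$ be a Lipschitz constant of $P$ on the ball of radius $B+1$. As long as $|\tilde z-z|\le1$, Gronwall's inequality gives
$$
|\tilde z-z|\le\delta^{-1}(2/\lambda)^{L_P}\lambda^{-3N-1}\|\hat R\| .
$$
For large $c_0$ and $C_0$, the smallness condition in (V3) makes the right-hand side less than $1$. The estimate then holds on the whole interval. Property (V3) now follows from the identities
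$$
w_1-2\lambda t=\sigma^{2-3N}R_1,\qquad\hat w-\hat w_\lambda=\delta\sigma^2\big(3(\tilde z-z)+P(\tilde z)-P(z)\big)+\sigma^{2-3N}\hat R . \qquad∎
$$

**Theorem 6.2 (Simulation of polynomial flows).** *Given $P$ and $B$, there are a dephasing system with $D+1$ controls, observables $O_1,\dots,O_D$ and $r>0$ with the following property. For every solution $z$ of (6.1), there are an observable $Q$, a vector $\xi\in\mathbb R^D$ and a continuous injection $\Phi$ of the ball $\{|p|\le B\}$ into $L^\infty$ such that, under (A), every SQH sequence with $\|u^0\|_+\le r$ satisfies*
$$
J(u^k)-\inf J=O(k^{-9/10}),\qquad(\operatorname{Tr}O_i\rho^k)_{i\le D}=\xi+z(s_k)+O(e^{-s_k})
$$
*for some $s_k\to\infty$ with $s_{k+1}-s_k\to0$. If $dz/ds\to0$ as $s\to\infty$, then also $\|u^k-\Phi(z(s_k))\|_\infty\to0$.*

*Proof.* Apply Theorem 4.4 to the valley of Lemma 6.1, with $6\delta B\le1$. The numbers $M,\Lambda,r$ and the bound for the degree of $\chi$ do not depend on $z$. Hence all the resulting functionals $F$ lie in the span of finitely many functionals $X(1)$ with real-valued $X\in\mathcal A$. Lemma 3.1 provides one system that realizes this span, together with
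$$
\operatorname{Tr}(O_i\rho_u(1))=\delta^{-1}\int_0^1\sin\theta_{i+1}\,dt,\qquad i=1,\dots,D .
$$
Choose $Q$ according to (4.9), and put
$$
\xi=-\delta^{-1}\int_0^1\hat\chi\,dt,\qquad s_k=\log(1+1/\lambda_k).
$$
By Theorem 4.4, $s_k\to\infty$ and $s_{k+1}-s_k\to0$. Moreover,
$$
\delta^{-1}\int_0^1\hat w_\mu\,dt=v_\mu(1)-T_\mu(1)=z\big(\log(1+1/\mu)\big)+O(\mu).
$$
Since $\|u^k-u_{\lambda_k}\|\le2\lambda_k\le4e^{-s_k}$, the formula for the expectation values follows.

Define
$$
\Phi(p)=\Big(\arcsin\big((0,3\delta t^2p)-\chi\big)\Big)' .
$$
This map is continuous and injective. Suppose that $z_s\to0$. Then $z_{ss}=DP(z)z_s\to0$ as well, and
$$
\hat w_\mu'(t)=\delta(t+\mu)\,(6z+5z_s+z_{ss})\big(\log(1+t/\mu)\big).
$$
For $t\ge t_0>0$, the argument differs from $\log(1+1/\mu)$ by at most $\log(1/t_0)$. For $t\le t_0$, the expression is $O(t_0+\mu)$. Letting first $\mu\to0$ and then $t_0\to0$ shows that
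$$
\big\|w_\mu-\big(0,\,3\delta t^2z(\log(1+1/\mu))\big)\big\|_{C^1}\to0 .
$$
Together with Theorem 4.4, this proves the last assertion. ∎

For example, four controls suffice to make three expectation values follow any given forward trajectory of the Lorenz system.

### 6.2. Arbitrary curves and cluster sets

We use the following theorem of Bournez and Pouly (2020).

> There is a fixed polynomial vector field $G_0$ such that, for all continuous $f:\mathbb R\to\mathbb R$ and $\epsilon:\mathbb R\to(0,\infty)$, some solution of $y'=G_0(y)$ exists on $\mathbb R$ and satisfies $|y_1(x)-f(x)|\le\epsilon(x)$ for all $x$.

These solutions need not be bounded, so they must be compactified before Theorem 6.2 applies.

**Theorem 6.3 (Universality).** *For every $d\ge1$, there are a dephasing system with finitely many controls, observables $O_1,\dots,O_d$ and $r>0$ with the following property. For every continuous $f:[0,\infty)\to[-1,1]^d$, there are an observable $Q$, a vector $\xi\in\mathbb R^d$ and a continuous injection $\Phi:[-1,1]^d\to L^\infty$ such that, under (A), every SQH sequence with $\|u^0\|_+\le r$ satisfies $J(u^k)-\inf J=O(k^{-9/10})$ and*
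$$
(\operatorname{Tr}O_i\rho^k)_{i\le d}=\xi+f(x_k)+O(e^{-x_k}),\qquad\|u^k-\Phi(f(x_k))\|_\infty\to0
$$
*for some $x_k\to\infty$ with $x_{k+1}-x_k\to0$.*

*Proof.* Take $d$ copies of $G_0$, add a clock variable, and reorder the coordinates. This gives a polynomial field $G$ of degree $N\ge1$ that does not depend on $f$. It has a solution with
$$
|(y_1,\dots,y_d)(x)-f(x)|\le e^{-x},\qquad|y(x)|\ge x\qquad(x\ge0).
$$
Put
$$
\omega=(1+|y|^2)^{-1},\qquad\bar y=\omega y,\qquad s(x)=\int_0^x\omega^{-N}.
$$
The inverse function $x(s)$ is an increasing, $1$-Lipschitz bijection of $[0,\infty)$.

The function $\tilde G(\bar y,\omega)=\omega^NG(\bar y/\omega)$ is a polynomial, and
$$
\frac{dy_i}{ds}=\tilde G_i,\qquad\frac{d\bar y}{ds}=\omega\tilde G-2\bar y\,(\bar y\cdot\tilde G),\qquad\frac{d\omega}{ds}=-2\omega\,\bar y\cdot\tilde G .
$$
Thus $z=(y_1,\dots,y_d,\bar y,\omega)$ solves a polynomial system that does not depend on $f$. Since $|\bar y|^2+\omega^2=\omega\le1$, we have $|z|\le\sqrt d+2$.

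As $s\to\infty$, we have $\omega\to0$ and $\tilde G=O(\omega^{N/2})$. Hence $(\bar y,\omega)\to0$ and $dz/ds\to0$. Apply Theorem 6.2 with $B=\sqrt d+2$ and keep the first $d$ observables. Restrict $\Phi$ to $[-1,1]^d\times\{0\}$, and set $x_k=x(s_k)\le s_k$. ∎

**Corollary 6.4.** *Consider the system of Theorem 6.3, under (A) and with $\|u^0\|_+\le r$.*

1. *For every nonempty compact connected $\mathcal K\subset[-1,1]^d$, there is $Q$ such that, for every SQH sequence, the cluster set of $(\operatorname{Tr}O_i\rho^k)_i$ is a translate of $\mathcal K$. The cluster set of the controls in $L^\infty$ is homeomorphic to $\mathcal K$.*
2. *For every positive sequence $a_k\to0$, there is $Q$ such that every SQH sequence converges in $L^\infty$ to a control $u^*$, but*
$$
\big|\operatorname{Tr}O_1(\rho^k-\rho_{u^*}(1))\big|\ge a_k\qquad\text{for all large }k .
$$

*Proof.* For the first assertion, connectedness provides, for each $j$, a finite chain in $\mathcal K$ that is $1/j$-dense and has steps of length at most $1/j$. Each chain may begin where the preceding one ends. Let $f$ traverse the resulting segments, each in unit time. Then $f$ is Lipschitz, and its cluster set at infinity is $\mathcal K$. Since $x_k\to\infty$ and $x_{k+1}-x_k\to0$, the sequence $f(x_k)$ has the same cluster set. Theorem 6.3 gives the claim.

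For the second assertion, take $f=(f_1,0,\dots,0)$, where $f_1$ decreases to zero, $f_1(x)\ge1/(1+x)$, and $f_1(k)\ge2a_k$ for large $k$. Then $u^k\to u^*=\Phi(0)$, and the expectation values tend to $\xi$. For large $k$ we have $x_k\le k$, and therefore
$$
\operatorname{Tr}O_1\rho^k-\xi_1=f_1(x_k)+O(e^{-x_k})\ge\tfrac12f_1(x_k)\ge a_k . \qquad∎
$$

## 7. Conclusions

The continuous-time SQH iteration was studied for Lindblad problems whose control cost is nonnegative and vanishes near zero. With one control, it was shown that the iterates can fail to converge from an entire $H^1$ neighbourhood of the zero pulse, even though the objective approaches its global minimum at a polynomial rate. With finitely many controls, every continuum in a cube was realized, up to translation, as a cluster set of expectation values. This matches the necessary condition of Remark 2.1. A convergence theorem for this class must therefore assume more than analyticity and bounded controls.

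The construction uses dissipation and a flat part of the control cost. It does not decide convergence for closed quantum systems, or for a nonconvex penalty combined with a positive quadratic term. Whether Theorem 6.3 holds with a single control also remains open.
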